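# Action-Conditional Conformal Validity by Counting: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who acts on a prediction set needs the set to be reliable for each action it may lead to. The main theorem of Zhu, Kiyani, Pappas and Hassani (2026) asserts a two-sided finite-sample guarantee of this kind for their algorithm AC-RAC. We show that (i) the theorem is false as stated, since the action-conditional coverage of AC-RAC can tend to zero on i.i.d. data, (ii) any algorithm with the asserted distribution-free guarantee can only select actions that are max-min optimal for the entire label space, and (iii) both asserted inequalities hold if the actions are fixed before the thresholds are calibrated and the true label has a finite score. The proof of (iii) sorts the scores and takes an average. It also improves the constant in the upper bound from the number of actions to one.

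## 1 Introduction

A physician who is shown a set of plausible diagnoses must still choose one treatment. If the set is right for 90% of patients but usually wrong for those it sends to surgery, the overall figure says little about the safety of surgery. It is therefore natural to ask for coverage separately for each decision.

Given a utility $u(a,y)$, the risk-averse decision maker of Kiyani et al. (2025) responds to a prediction set $C$ with the action and utility certificate

$$
a_{\rm RA}(C)=\arg\max_{a\in\mathcal A}\min_{y\in C}u(a,y),\qquad 
\nu_{\rm RA}(C)=\max_{a\in\mathcal A}\min_{y\in C}u(a,y).
$$

Zhu et al. (2026) construct $C$ from calibration samples $(x_i,y_i)_{i\le n}$ and a test feature $x_{n+1}$ by an algorithm called AC-RAC. Their main result (Theorem 4.3) asserts that, for exchangeable samples and every action $a$,

$$
\mathbb P\big(y_{n+1}\in C\mid a_{\rm RA}(C)=a\big)\ge 1-\alpha, \tag{1}
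$$

and that, for i.i.d. samples with continuously distributed scores,

$$
\mathbb P\big(y_{n+1}\in C\mid a_{\rm RA}(C)=a\big)\le 1-\alpha+\frac{|\mathcal A|}{(n+1)\,\mathbb P(a_{\rm RA}(C)=a)}. \tag{2}
$$

Their argument computes the subdifferential of a pinball loss whose groups move with its argument.

Our aim is a simpler proof of these inequalities. **The theorem cannot be proved as stated, because (1) is false for AC-RAC.** We prove a corrected version, with one change to the algorithm and one added hypothesis.

**On what must change.** AC-RAC can have action-conditional coverage tending to zero, even when all observed scores are finite (Theorem 3.1). Changing the algorithm alone does not help: a procedure satisfying (1) for all distributions only ever selects a default action (Theorem 3.2).

**On what can be proved.** We keep the scores and candidate sets of AC-RAC, but freeze the assignment of samples to actions. If the true label has a finite score, then (1) and (2) hold with the original conditioning event, and with $1$ in place of $|\mathcal A|$ (Theorem 4.2). The proof needs no subdifferentials, no optimality conditions, and no assumption excluding ties between actions. We also give a safety guarantee that needs no finiteness (Corollary 4.3), and two guarantees for unmodified AC-RAC (Proposition 4.4).

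### 1.1 Related Work

**Group-conditional conformal prediction.** Ranking scores within groups is Mondrian conformal prediction (Vovk et al., 2003, 2005), and our counting argument is the classical proof of its validity. Jung et al. (2023) and Gibbs et al. (2025) treat overlapping groups through the first-order conditions of the pinball loss. Zhu et al. follow that route, as does our Proposition 4.4.

**Groups chosen by the procedure.** Jin and Ren (2024) obtain coverage conditional on a selection made before the final set is built. Closest to our correction is Baghi (2026), who studies adaptive acquisition of inputs. She shows that a calibration-dependent group can have zero coverage, and she applies Mondrian calibration to a policy fixed in advance. Our setting has the further requirement that the group be the max-min action *of the reported set*. We meet it with a quantile comparison due to Kiyani et al. (2025), which Zhu et al. also use in their Proposition 3.1. We reprove it below.

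**Impossibility results.** Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021) rule out useful distribution-free coverage conditional on a nonatomic feature. Theorem 3.2 concerns finitely many conditioning events and applies even with a single feature value. Its proof is a contamination argument in the spirit of Bahadur and Savage (1956).

## 2 Action-Conditional Calibration with Moving Groups

In this section we recall the construction of Zhu et al. The label set $\mathcal Y$ and action set $\mathcal A$ are finite, $\alpha\in(0,1)$, and a fixed model assigns a probability vector $f_x$ on $\mathcal Y$ to each feature $x$. Ties between actions are resolved by one fixed order. All maps are assumed measurable, and we condition only on events of positive probability.

For $t\in[0,1]$, let

$$
q_a(x,t)=\max\big\{v\in u(a,\mathcal Y): \mathbb P_{Y\sim f_x}(u(a,Y)\ge v)\ge t\big\},
$$

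and let $\hat\theta(x,t)$ and $\hat a(x,t)$ be the maximum and the maximizer of $q_a(x,t)$ over $a$. For $\boldsymbol\lambda\in\mathbb R_{\ge0}^{\mathcal A}$, let $\hat t(x,\boldsymbol\lambda)$ be the largest maximizer of

$$
t\longmapsto \hat\theta(x,t)+\lambda_{\hat a(x,t)}\big(t-(1-\alpha)\big). \tag{3}
$$

The functions $q_a(x,\cdot)$ are constant on each interval $(t',t'']$ between consecutive points of the finite set $T(x)=\{f_x(B):B\subseteq\mathcal Y\}$. Hence the largest maximizer exists and belongs to $T(x)$. It determines an action and a set,

$$
\pi_{\boldsymbol\lambda}(x)=\hat a\big(x,\hat t(x,\boldsymbol\lambda)\big),\qquad
\hat C(x,\boldsymbol\lambda)=\big\{y:u(\pi_{\boldsymbol\lambda}(x),y)\ge\hat\theta\big(x,\hat t(x,\boldsymbol\lambda)\big)\big\}.
$$

Next let $S_a(x)=\{t:\hat a(x,t)=a\}$. For $\mu\in[0,\infty)$, let $\hat t_a(x,\mu)\in T(x)$ be the largest maximizer of $\hat\theta(x,t)+\mu t$ over $S_a(x)$. The candidate sets and the score of action $a$ are

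$$
C_a(x,\mu)=\big\{y:u(a,y)\ge\hat\theta\big(x,\hat t_a(x,\mu)\big)\big\},\qquad
\lambda_a^*(x,y)=\inf\{\mu\ge0:y\in C_a(x,\mu)\}.
$$

The score is $\infty$ if no such $\mu$ exists or if $S_a(x)$ is empty. A continuously distributed score has no atom, including at $\infty$.

Write $\ell_\alpha(\mu,s)=(1-\alpha)(s-\mu)_++\alpha(\mu-s)_+$. For each candidate label $y$, AC-RAC substitutes $y$ for $y_{n+1}$ and finds a minimizer $\hat{\boldsymbol\lambda}_y$ of

$$
F_y(\boldsymbol\lambda)=\frac1{n+1}\sum_{i=1}^{n+1}\ell_\alpha\Big(\lambda_{\pi_{\boldsymbol\lambda}(x_i)},\ \lambda^*_{\pi_{\boldsymbol\lambda}(x_i)}(x_i,y_i)\Big). \tag{4}
$$

It returns $C_{\rm final}=\{y:y\in\hat C(x_{n+1},\hat{\boldsymbol\lambda}_y)\}$. We call

$$
A^\circ=\pi_{\hat{\boldsymbol\lambda}_{y_{n+1}}}(x_{n+1})
$$

the *oracle action*, since it depends on the unobserved test label.

These definitions follow Appendix C.3.1 of Zhu et al., on which their proof relies. Their main text differs in two ways. It displays the quantile set as a lower tail, which we take to be a misprint. It also defines the score by maximizing over $[0,1]$ instead of $S_a(x)$. The results of Section 3 hold for either range of maximization.

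## 3 Limits of Action-Conditional Validity

In this section we show why the original statement needs correction. All proofs are in Appendix A.

**Theorem 3.1 (Failure of AC-RAC).** *Let $\alpha=0.1$. There is a fixed utility, model and distribution, with two features, three labels and two actions, such that $\lambda_a^*(X,Y)<\infty$ almost surely for both actions, and yet for i.i.d. samples one action $\mathsf d$ satisfies*

$$
\mathbb P\big(a_{\rm RA}(C_{\rm final})=\mathsf d\big)\to0.05,\qquad
\mathbb P\big(y_{n+1}\in C_{\rm final}\mid a_{\rm RA}(C_{\rm final})=\mathsf d\big)\to0
$$

*as $n\to\infty$. The same limits hold with $A^\circ$ in place of $a_{\rm RA}(C_{\rm final})$. They hold for every choice of the minimizers $\hat{\boldsymbol\lambda}_y$.*

The original argument has two gaps. First, its Lemma C.4 applies a chain rule at points where a sample switches action. The loss (4) can jump at such points, and in our example the minimizer is one of them. Second, the argument ends with a bound conditional on $A^\circ$, which need not equal $a_{\rm RA}(C_{\rm final})$.

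The next result applies to every algorithm. Call an action a *default* if it maximizes $\min_{y\in\mathcal Y}u(a,y)$.

**Theorem 3.2 (Only Defaults Can Be Selected).** *Fix $n$. Suppose a possibly randomized procedure satisfies (1) for all actions and all i.i.d. sampling distributions. Then, under every such distribution, $a_{\rm RA}(C)$ is almost surely a default.*

With the utility tables of Zhu et al., such a procedure would order additional testing for every patient and would never recommend a movie. A useful version of (1) must therefore restrict the distribution.

## 4 Risk Averse Calibration with Frozen Actions

In this section we give the corrected algorithm and its guarantee. The key fact is that moving the threshold of a fixed action changes the prediction set without changing its max-min action.

**Lemma 4.1.** *If $S_a(x)\neq\emptyset$ and $0\le\mu<\infty$, then*

$$
C_a(x,\mu)=\{y:\lambda_a^*(x,y)\le\mu\}\neq\emptyset
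\qquad\text{and}\qquad a_{\rm RA}\big(C_a(x,\mu)\big)=a .
$$

We may therefore choose the actions first. Let the *anchor* $\boldsymbol\eta\in\mathbb R^{\mathcal A}_{\ge0}$ be any symmetric function of $x_1,\dots,x_{n+1}$. For example, it may be a constant fitted on independent data.

> **Algorithm 1: Frozen AC-RAC**
>
> **Input:** level $\alpha$, anchor $\boldsymbol\eta$, samples $(x_i,y_i)_{i\le n}$, test feature $x_{n+1}$.
>
> 1. Set $a_i=\pi_{\boldsymbol\eta}(x_i)$ for $i\le n+1$, and $I_a=\{i\le n+1:a_i=a\}$.
> 2. Set $s_i=\lambda^*_{a_i}(x_i,y_i)$ for $i\le n$, and $s(y)=\lambda^*_{a_{n+1}}(x_{n+1},y)$.
> 3. Let $C^+$ consist of the labels $y$ with
> $$\#\{i\le n: a_i=a_{n+1},\ s_i<s(y)\}<(1-\alpha)\,|I_{a_{n+1}}|.$$
>
> **Output:** $C_{\rm fr}=\{y\in C^+:s(y)<\infty\}$.

To see the relation to AC-RAC, replace $\pi_{\boldsymbol\lambda}$ by $\pi_{\boldsymbol\eta}$ in (4). For finite scores, the loss is then minimized by the empirical $(1-\alpha)$-quantile of each group, and step 3 compares $s(y)$ with that quantile.

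**Theorem 4.2 (Corrected Finite-Sample Validity).** *Let $(x_i,y_i)_{i\le n+1}$ be exchangeable, and suppose $s(y_{n+1})<\infty$ almost surely. Then for every $a\in\mathcal A$,*

$$
\mathbb P\big(y_{n+1}\in C_{\rm fr}\mid a_{\rm RA}(C_{\rm fr})=a\big)\ge1-\alpha .
$$

*If the samples are i.i.d. and $\lambda_a^*(X,Y)$ is continuously distributed, then also*

$$
\mathbb P\big(y_{n+1}\in C_{\rm fr}\mid a_{\rm RA}(C_{\rm fr})=a\big)\le1-\alpha+\frac{1}{(n+1)\,\mathbb P(a_{\rm RA}(C_{\rm fr})=a)} .
$$

Finiteness means that some candidate set of the assigned action contains the true label. This is a real restriction, and Theorem 3.2 shows that it cannot simply be dropped. It is already implied by the continuity hypothesis under which Zhu et al. state (2).

The restriction disappears if the decision maker plays the frozen action and uses the set only to compute a certificate.

**Corollary 4.3 (Action-Conditional Safety).** *For any exchangeable samples, the certificate $\nu=\min_{y\in C^+}u(a_{n+1},y)$ satisfies*

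$$
\mathbb P\big(u(a_{n+1},y_{n+1})\ge\nu\mid a_{n+1}=a\big)\ge1-\alpha\qquad\text{for all }a\in\mathcal A .
$$

*If $s(y_{n+1})<\infty$ almost surely, the same holds for the action $a_{\rm RA}(C_{\rm fr})$ and certificate $\nu_{\rm RA}(C_{\rm fr})$.*

Finally, we record what the same averaging gives for the unmodified algorithm.

**Proposition 4.4 (Guarantees for AC-RAC).** *Let the samples be exchangeable. Suppose $F_{y_{n+1}}$ almost surely has a finite minimum, attained at a vector $\hat{\boldsymbol\lambda}=\hat{\boldsymbol\lambda}_{y_{n+1}}$ chosen symmetrically in the $n+1$ samples.*

1. *Marginal coverage holds: $\mathbb P(y_{n+1}\in C_{\rm final})\ge1-\alpha$.*
2. *Suppose also that, almost surely, every $\pi_{\boldsymbol\lambda}(x_i)$ is constant for $\boldsymbol\lambda$ near $\hat{\boldsymbol\lambda}$. Then (1) holds for $C_{\rm final}$ with $A^\circ$ in place of $a_{\rm RA}(C)$. For i.i.d. samples with continuous scores, so does (2), with $1$ in place of $|\mathcal A|$.*

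Thus the original inequalities hold when the hypotheses of part 2 are met and $A^\circ=a_{\rm RA}(C_{\rm final})$ almost surely. These conditions close the two gaps identified in Section 3.

## 5 Conclusion and Discussion

Coverage conditional on the max-min action has an elementary proof once the actions are frozen and the true label has a finite score. Finite scores alone do not rescue AC-RAC, and without a restriction on the distribution only default actions can be selected. Our results concern validity, and we make no claim that a given anchor maximizes utility. Choosing the anchor well, and finding the best approximate form of (1) when infinite scores occur, are natural next questions.

## A Technical Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Theorem 3.1

**(I) The instance.** Let $\mathcal Y=\{1,2,3\}$ and $\mathcal A=\{\mathsf d,\mathsf r\}$, with features $\xi,\zeta$ and

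$$
u(\mathsf d,\cdot)=(3,1,1),\qquad u(\mathsf r,\cdot)=(2,2,0),
$$

$$
f_\xi=(0.98,\,0.005,\,0.015),\qquad f_\zeta=(0.9,\,0.001,\,0.099).
$$

The distribution $P$ gives the points $(\xi,1),(\xi,2),(\zeta,2)$ probabilities $0.9,\,0.05,\,0.05$.

As $t$ increases, $(q_{\mathsf d},q_{\mathsf r})$ takes the values $(3,2),(1,2),(1,0)$, so the two quantiles never tie. Maximizing (3) means choosing the best of three rows:

| $t$ | action | set | value at $\xi$ | value at $\zeta$ |
|---|---|---|---|---|
| $f_x(\{1\})$ | $\mathsf d$ | $\{1\}$ | $3+0.08\lambda_{\mathsf d}$ | $3$ |
| $f_x(\{1,2\})$ | $\mathsf r$ | $\{1,2\}$ | $2+0.085\lambda_{\mathsf r}$ | $2+0.001\lambda_{\mathsf r}$ |
| $1$ | $\mathsf d$ | $\{1,2,3\}$ | $1+0.1\lambda_{\mathsf d}$ | $1+0.1\lambda_{\mathsf d}$ |

The scores are therefore

$$
\lambda^*_{\mathsf d}(\xi,\cdot)=(0,100,100),\qquad \lambda^*_{\mathsf d}(\zeta,\cdot)=(0,20,20),\qquad \lambda^*_{\mathsf r}(\xi,\cdot)=\lambda^*_{\mathsf r}(\zeta,\cdot)=(0,0,\infty).
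$$

They are finite on the support of $P$. The middle row never wins when $\lambda_{\mathsf d}=\lambda_{\mathsf r}$. Hence defining the scores by maximization over all of $[0,1]$ changes only $\lambda^*_{\mathsf r}(\cdot,3)$, which steps (II) and (III) do not use.

**(II) The population loss.** Let $L(\boldsymbol\lambda)$ be the expectation under $P$ of one summand of (4). At $(\lambda_{\mathsf d},\lambda_{\mathsf r})=(0,12)$ we have

$$
\hat C(\xi,\boldsymbol\lambda)=\{1,2\},\qquad \hat C(\zeta,\boldsymbol\lambda)=\{1\}, \tag{5}
$$

and $L=0.95\cdot1.2+0.05\cdot18=2.04$. Every $\boldsymbol\lambda$ violating (5) has $L\ge2.85$, because one of three cases applies.

- If $\xi$ receives $\mathsf d$, then $L\ge0.09\lambda_{\mathsf d}+0.045(100-\lambda_{\mathsf d})_+\ge4.5$.
- If $\zeta$ receives $\mathsf r$, then $\lambda_{\mathsf r}\ge1000$ and $L\ge0.005\lambda_{\mathsf r}\ge5$.
- If $\xi$ receives $\mathsf r$ and $\zeta$ receives the third row, then $\lambda_{\mathsf d}\ge20$ and $0.085\lambda_{\mathsf r}\ge1+0.08\lambda_{\mathsf d}\ge2.6$. So $\lambda_{\mathsf r}\ge30$ and $L\ge0.095\lambda_{\mathsf r}\ge2.85$.

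**(III) The output.** Let $N_z$ count the calibration samples equal to $z$. Let $E_n$ be the event that, at all three support points,

$$
0.9\,P(z)\le \frac{N_z}{n+1}\le\frac{N_z+1}{n+1}\le1.1\,P(z).
$$

This event is independent of the test point, and $\mathbb P(E_n)\to1$ by the law of large numbers. Assume it occurs.

If $(x_{n+1},y)$ is a support point, then $0.9L\le F_y\le1.1L$. Since $1.1\cdot2.04<0.9\cdot2.85$, every minimizer of $F_y$ satisfies (5). Taking $y=2$ shows that $2\in C_{\rm final}$ exactly when $x_{n+1}=\xi$. Taking $y=y_{n+1}$ shows that $A^\circ=\mathsf d$ exactly when $x_{n+1}=\zeta$.

Now let $(x_{n+1},y)=(\xi,3)$. Wherever $\xi$ receives $\mathsf d$, we have $F_3=F_2$. Thus $F_3(\mathbf 0)\le1.1L(\mathbf 0)=5.94$. On the other hand, $3\in\hat C(\xi,\boldsymbol\lambda)$ forces $\lambda_{\mathsf d}\ge100$, so that $F_3(\boldsymbol\lambda)\ge0.9\cdot0.09\cdot100=8.1$. Hence $3\notin C_{\rm final}$ at $\xi$.

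Label $1$ belongs to the set in every row. So at $\xi$ the output is $\{1,2\}$, whose max-min action is $\mathsf r$. At $\zeta$ it is $\{1\}$ or $\{1,3\}$, whose max-min action is $\mathsf d$, and it misses the true label $2$. The probability of selecting $\mathsf d$ therefore tends to $0.05$. The probability of selecting $\mathsf d$ and covering is at most $\mathbb P(E_n^c)\to0$. Both statements also hold for $A^\circ$.

**(IV) Minimizers exist.** We check that AC-RAC is well defined on every sample. If $\zeta$ receives $\mathsf r$, then $\lambda_{\mathsf r}\ge\max(1000,50\lambda_{\mathsf d})$, so $\xi$ receives $\mathsf r$ as well. This leaves three assignments. Without changing the assignment or increasing any summand of (4), we can move $\boldsymbol\lambda$ into

- $\{\lambda_{\mathsf d}\le100,\ \lambda_{\mathsf r}=0\}$, if neither feature receives $\mathsf r$;
- $\{\lambda_{\mathsf d}\le20,\ 0.085\lambda_{\mathsf r}=1+0.08\lambda_{\mathsf d}\}$, if only $\xi$ does;
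- $\{(0,1000)\}$, if both do.

On each of these compact sets $F_y$ is continuous or identically infinite, and on the first it is finite. So a finite minimum is attained. ∎

#### A.1.2 Proof of Theorem 3.2

Let $b$ be a default and let $a$ be an action that is not. Choose a label $y_a$ with $u(a,y_a)<\min_y u(b,y)$. On every set containing $y_a$, action $b$ has a strictly larger worst-case utility than $a$. Thus $y_a\notin C$ on the event $D=\{a_{\rm RA}(C)=a\}$.

Suppose $D$ has probability $p>0$ under some i.i.d. law. Independently for each of the $n+1$ samples, keep its label with probability $\varepsilon=(1-\alpha)/2$ and otherwise replace it by $y_a$. The new samples are i.i.d., and for them $D$ has probability at least $\varepsilon^np>0$.

The procedure does not see the test label, so $D$ is independent of whether that label was kept. On $D$, coverage requires that it was kept. The conditional coverage is therefore at most $\varepsilon<1-\alpha$, contradicting (1). ∎

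### A.2 Proofs for Section 4

#### A.2.1 Proof of Lemma 4.1

The number $\hat t_a(x,\mu)$ is the right slope at $\mu$ of the maximum of the finitely many lines $\hat\theta(x,t)+\mu t$, $t\in S_a(x)\cap T(x)$. It is therefore a nondecreasing, right-continuous step function of $\mu$. Since $\hat\theta(x,\cdot)$ is nonincreasing, the set $\{\mu:y\in C_a(x,\mu)\}$ is empty or a closed half-line starting at $\lambda_a^*(x,y)$. This proves the set identity.

Put $t=\hat t_a(x,\mu)$ and $C=C_a(x,\mu)=\{y:u(a,y)\ge q_a(x,t)\}$. By the definition of $q_a$, the set $C$ is nonempty and $f_x(C)\ge t$. Hence

$$
\min_{y\in C}u(b,y)\le q_b(x,t)\qquad\text{for every }b\in\mathcal A,
$$

with equality for $b=a$. Since $a$ is the first maximizer of the right side, it is also the first maximizer of the left side. ∎

#### A.2.2 Proof of Theorem 4.2

**(I) The action.** The test in step 3 accepts the score $0$, and whenever it accepts a score it accepts all smaller ones. By Lemma 4.1, some label has score $0$, so $C_{\rm fr}$ is nonempty. It equals $C_{a_{n+1}}(x_{n+1},\mu)$ for $\mu=\max_{y\in C_{\rm fr}}s(y)$, and the lemma gives $a_{\rm RA}(C_{\rm fr})=a_{n+1}$.

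**(II) Counting.** Put $s_{n+1}=s(y_{n+1})$. Let $c_i$ be the indicator that fewer than $(1-\alpha)|I_{a_i}|$ members of $I_{a_i}$ have a score strictly below $s_i$. Then $c_{n+1}=\mathbf 1\{y_{n+1}\in C^+\}$.

Sort $I_a$ by score. Its first $\lceil(1-\alpha)|I_a|\rceil$ members have $c_i=1$, and if its scores are distinct, no others do. Hence

$$
0\le\sum_{i\in I_a}\big(c_i-(1-\alpha)\big)\le1, \tag{6}
$$

where only the right inequality requires distinct scores. For i.i.d. samples with continuously distributed $\lambda^*_a(X,Y)$, all $n+1$ values $\lambda_a^*(x_i,y_i)$ are almost surely distinct.

**(III) Averaging.** Permuting the samples permutes the pairs $(a_i,c_i)$, so these pairs are exchangeable. Thus

$$
\mathbb P(c_{n+1}=1,\ a_{n+1}=a)-(1-\alpha)\,\mathbb P(a_{n+1}=a)
=\frac1{n+1}\,\mathbb E\sum_{i\in I_a}\big(c_i-(1-\alpha)\big). \tag{7}
$$

Since $s_{n+1}<\infty$ almost surely, $c_{n+1}$ is almost surely the indicator of $y_{n+1}\in C_{\rm fr}$. Insert (6) into (7), divide by $\mathbb P(a_{n+1}=a)$, and apply (I). ∎

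#### A.2.3 Proof of Corollary 4.3

Neither (7) nor the left inequality in (6) uses finiteness. Hence $\mathbb P(y_{n+1}\in C^+\mid a_{n+1}=a)\ge1-\alpha$. If the true label lies in a set, the realized utility is at least the minimum utility over that set. This proves the first statement, and together with Theorem 4.2 it proves the second. ∎

#### A.2.4 Proof of Proposition 4.4

Put $a_i=\pi_{\hat{\boldsymbol\lambda}}(x_i)$, $s_i=\lambda^*_{a_i}(x_i,y_i)$, $I_a=\{i:a_i=a\}$ and $c_i=\mathbf 1\{s_i\le\hat\lambda_{a_i}\}$. The $s_i$ are finite because the minimum is finite. The pairs $(a_i,c_i)$ are exchangeable, so (7) holds.

If the largest maximizer of (3) lies in $S_a(x)$, it equals $\hat t_a(x,\lambda_a)$, and then $\hat C(x,\boldsymbol\lambda)=C_a(x,\lambda_a)$. By Lemma 4.1, $c_{n+1}=\mathbf 1\{y_{n+1}\in C_{\rm final}\}$. We also use that the right and left derivatives of $\ell_\alpha(\cdot,s)$ at $\mu$ are

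$$
\mathbf 1\{s\le\mu\}-(1-\alpha)\qquad\text{and}\qquad \mathbf 1\{s<\mu\}-(1-\alpha).
$$

**(I) Marginal coverage.** Add $\varepsilon>0$ to every coordinate of $\hat{\boldsymbol\lambda}$. This adds the increasing function $\varepsilon(t-(1-\alpha))$ to (3). For small $\varepsilon$, the largest maximizer in each finite set $T(x_i)$ is unchanged, so no sample changes action. Minimality gives $\sum_i(c_i-(1-\alpha))\ge0$. Summing (7) over $a$ proves part 1.

**(II) Conditional coverage.** Under the additional hypothesis, each coordinate can be moved slightly without changing any action. Raising $\hat\lambda_a$ gives the left inequality in (6). Lowering it gives

$$
\#\{i\in I_a:s_i<\hat\lambda_a\}\le(1-\alpha)|I_a|,
$$

which holds trivially when $\hat\lambda_a=0$. If the scores in $I_a$ are distinct, at most one equals $\hat\lambda_a$, and the right inequality in (6) follows. Inserting (6) into (7) and dividing by $\mathbb P(A^\circ=a)$ proves part 2. ∎
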